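\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{graphicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}

\title{A Short Proof of Gao's Lower Bound on the
Shannon Capacity of $C_7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gao~\cite{gao} proved that $\Theta(C_7)\geq3.2587891539\ldots$ by
recursively constructing an independent set in $C_7^{200}$.  We give a
short proof of this theorem by identifying the core of the recursion
as Shannon's five-word code for the pentagon, with independent sets in
place of vertices.  The proof yields
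\[
\alpha(C_7^{200})>1.059\cdot367^{40},
\]
which exceeds the size of Gao's set.  The only result it assumes is
the independence of the $367$-word code of Polak and
Schrijver~\cite{ps}.  The remaining steps can be checked by hand.
\end{abstract}

\section{Introduction}

Two vertices of a graph are \emph{confusable} if they are equal or
adjacent.  In a strong product $G\boxtimes G'$, two pairs are
confusable exactly when they are confusable in both coordinates.
Writing $G^d$ for the $d$-th strong power and $\alpha$ for the
independence number, the Shannon capacity~\cite{shannon} is
\[
\Theta(G)=\sup_{d\geq1}\alpha(G^d)^{1/d}.
\]
For the seven-cycle, Polak and Schrijver~\cite{ps} showed that
$\alpha(C_7^5)\geq367$, and Itty, Rosin, Carstensen, and
Reichman~\cite{itty} showed that $\alpha(C_7^{10})\geq367^2+64$.
Gao~\cite{gao} turned the latter construction into a product of
``gadgets'' and obtained an independent set in $C_7^{200}$ whose size
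is the $103$-digit integer
\[
\resizebox{0.97\textwidth}{!}{$
M_{40}=
4085567963379990282748597333793399773399910167372462112610203714626938509773125898252337545387866277249.
$}
\]
Buys, Polak, and Zuiddam~\cite{bpz} applied Gao's product lemma to a
slightly better base gadget and verified $\Theta(C_7)>3.258805$ in
Lean.  More elaborate constructions go further; see~\cite{tandon} and
the account in~\cite{pul}.  This note claims no new record.  Its aim
is a simpler proof of Gao's theorem, in the following form.

\begin{theorem}\label{thm:main}
We have $\alpha(C_7^{200})>1.059\cdot367^{40}>M_{40}$.  Hence
$C_7^{200}$ has an independent set with exactly $M_{40}$ elements, and
\[
\Theta(C_7)\geq M_{40}^{1/200}=3.2587891539086910161967650155\ldots.
\]
\end{theorem}

Gao's induction carries a code, a family of private pairs, two
transversals of those pairs, and an auxiliary set classified by its
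neighbors.  For a product, one must prove the new code independent by
cases, construct new pairs and prove them private, and determine the
neighborhoods of the new transversals.  We carry a weaker invariant:
five independent sets arranged like the vertices of $C_5$, and one
further set.  The case analysis then becomes the independence of
Shannon's code $\{(j,2j):j\in\Z_5\}$ in $C_5^2$~\cite{shannon}.
Pairs, transversals, and neighborhoods play no part in the induction.

It was noticed in~\cite[Example~1]{bpz} that Gao's product recovers
Shannon's code; we argue in the opposite direction.  The idea of
tracking separated families of sets also occurs in a seven-family
formalism of Buys, Polak, and Zuiddam, described in~\cite{tandon}.
Our recursion is, up to relabeling, Gao's, and so is the order of the
products.  The base data come from~\cite{itty}, with one more word
exchanged to reach the parameters of~\cite{bpz}.  We replace the
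computer verification of these data by a sixteen-row table.

\section{Pentagons}\label{sec:pentagons}

Call two sets of vertices \emph{separated}, written $U\perp V$, if no
vertex of $U$ is confusable with a vertex of $V$.  Separated sets are
disjoint, and a union of pairwise separated independent sets is
independent.  In a strong product, a \emph{box} $U\times U'$ is
independent if both its factors are.  It is separated from
$V\times V'$ if $U\perp V$ or $U'\perp V'$.

\begin{definition}[Pentagon]\label{def:pentagon}
A \emph{pentagon} in $G$ consists of independent sets $A_i$
$(i\in\Z_5)$ and $O$, with $|A_2|=|A_{-2}|$, such that
\begin{enumerate}
  \item[(a)] $A_i\perp A_j$ whenever $i-j=\pm2$;
  \item[(b)] $A_i\perp O$ whenever $i\neq0$.
\end{enumerate}
Put $W=A_1\cup A_{-1}$.  The \emph{parameters} of the pentagon are
\[
(b,t,w,o)=(|A_0|,|A_2|,|W|,|O|).
\]
\end{definition}

By (a), both $W$ and $A_0\cup A_2$ are independent, and
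\begin{equation}\label{eq:alpha}
\alpha(G)\geq|A_0\cup A_2|=b+t.
\end{equation}

\section{The product lemma}\label{sec:product}

\begin{lemma}\label{lem:product}
If $(A_i,O)$ and $(A_i',O')$ are pentagons in $G$ and $G'$, then
\begin{align*}
A_0''&=\bigcup_{j\in\Z_5}A_j\times A_{2j}',\\
A_i''&=(A_i\times O')\cup(O\times A_i')\qquad(i\neq0),\\
O''&=(O\times O')\cup(W\times W')
\end{align*}
form a pentagon in $G\boxtimes G'$, with parameters
\begin{equation}\label{eq:parameters}
b''=bb'+wt'+tw',\quad
t''=to'+ot',\quad
w''=wo'+ow',\quad
o''=oo'+ww'.
\end{equation}
\end{lemma}

\begin{proof}
Every displayed box is independent.  The five boxes of $A_0''$ are
pairwise separated by (a): if $j\neq k$ in $\Z_5$, then $j-k$ or
$2j-2k$ equals $\pm2$.  The two boxes of $O''$ are separated by (b).

Every other required separation involves a box of some $A_i''$ with
$i\neq0$.  We treat $A_i\times O'$; for $O\times A_i'$, exchange the
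coordinates in the argument.  By (b), this box is separated from every
box with first factor $O$, and from every box with second factor $W'$
or $A_j'$, $j\neq0$.  That leaves only $A_j\times O'\subseteq A_j''$
for $j\neq0$, and $A_0\times A_0'\subseteq A_j''$ for $j=0$.
Separation from such a box is required only when $i-j=\pm2$, and then
(a) gives it in the first coordinate.

The displayed unions are therefore disjoint, and counting gives
\eqref{eq:parameters} and $|A_2''|=|A_{-2}''|$.
\end{proof}

\section{The five-dimensional base pentagon}\label{sec:base}

Write vertices of $C_7^5$ as five-digit words over $\Z_7$.  Two words
are confusable when all corresponding digits differ by $0$ or $\pm1$.
Polak and Schrijver~\cite[Section~3 and Appendix]{ps} found an
independent set $I_0$ of $367$ words, which is listed in
Section~\ref{sec:verification}.  Let $I$ be obtained from $I_0$ by the
replacements
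\[
60645\mapsto61655,\qquad 64532\mapsto65531,
\]
and let $\varphi$ be the automorphism of $C_7^5$ given by
\[
\varphi(y_0,y_1,y_2,y_3,y_4)=(y_2,\,2-y_0,\,2-y_3,\,y_1,\,y_4).
\]
The column $p$ of the following table defines two sets $A_2$ and
$A_{-2}$ of eight words each.
\[
\begin{array}{c|c|l|c|l}
&j&\quad p&\varphi(p)&
\text{all words of $I$ confusable with $\varphi(p)$}\\ \hline
A_2
&0&13446^*&41536&30545,\ 30620,\ 42435,\ 42530,\ 52635\\
&1&24635  &60645&61655\\
&2&53235  &24635&34035\\
&3&54606  &64246&64340\\
&4&61655  &63415&02306,\ 54305,\ 62425,\ 64424,\ 64526\\
&5&03565^*&52335&41244,\ 41246,\ 42435,\ 61236,\ 62425,\ 63445\\
&6&64340^*&33540&23631,\ 24451,\ 24651,\ 42530,\ 43550,\ 44536\\
&7&65531  &53651&43550,\ 53050,\ 54562,\ 62062,\ 63540\\ \hline
A_{-2}
&0&23546  &50536&56526\\
&1&34035^*&06645&05046,\ 05644,\ 10534,\ 10554,\ 10636,\ 65546\\
&2&53134^*&14634&03645,\ 04624,\ 05644,\ 23023,\ 24543\\
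&3&44616^*&65146&05046,\ 06230,\ 54036,\ 55056,\ 56245\\
&4&60645^*&63505&03565\\
&5&63505  &53235&53134\\
&6&64246  &23546&13446\\
&7&64532^*&53642&52643
\end{array}
\]
The stars record one further fact:
\begin{itemize}
  \item[$(*)$] Each unstarred $p$ is confusable with exactly one word
  of $I_0$, namely the starred word with the same index $j$.
\end{itemize}
Both $(*)$ and the last column are read off the list of $I_0$, as
explained in Section~\ref{sec:verification}.

\begin{proposition}[Base pentagon]\label{prop:base}
There is a pentagon in $C_7^5$ with parameters $(359,8,45,322)$.
\end{proposition}

\begin{proof}
Let $A_0$ be $I_0$ without the eight starred words.  By $(*)$ and the
independence of $I_0$, we have $A_0\perp A_{\pm2}$.  For the same
reason, only unstarred words need to be compared to see that $A_2$ and
$A_{-2}$ are independent.  In each set, the first unstarred word is
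separated from the later ones by its first digit, and the second by
its third digit.  The last three in $A_2$ have fourth digits $0,5,3$,
which are pairwise nonconfusable.

The set $I$ is independent, by $(*)$ and because its two new words
both lie in $A_2$.  So $X=\varphi^{-1}(I)$ is an independent set of
size $367$.  For each sign, let $A_{\pm1}$ consist of the words of $X$
that are confusable with some word of $A_{\pm2}$, and let $O$ be the
rest of $X$.  The two halves of the last column list $\varphi(A_1)$
and $\varphi(A_{-1})$.  They contain $26$ and $19$ distinct words, and
have none in common.  Hence $A_1\perp A_{-2}$ and $A_{-1}\perp A_2$.
The sets $A_1,A_{-1},O$ partition $X$, so they are pairwise separated,
and $O\perp A_{\pm2}$ by definition.  This proves (a) and (b), with
$w=45$ and $o=322$.
\end{proof}

\section{Iteration to dimension 200}\label{sec:iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
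Start from the base pentagon, for which $k=1$.  Six applications of
Lemma~\ref{lem:product} give pentagons in $C_7^{5k}$ for
\[
k=1+1,\quad 1+2,\quad 2+3,\quad 5+5,\quad 10+10,\quad 20+20.
\]
Denote their parameters by $(b_k,t_k,w_k,o_k)$.
By~\eqref{eq:parameters}, the quantities $o+w$ and $o-w$ are
multiplicative, and the ratio $t/w=8/45$ is preserved.  Thus
\[
w_k=\tfrac12(367^k-277^k),\qquad t_k=\tfrac4{45}(367^k-277^k).
\]
With $\lambda=277/367$ and $\beta_k=b_k/367^k$, each of the six steps
reads
\[
\beta_{i+j}=\beta_i\beta_j+\tfrac4{45}(1-\lambda^i)(1-\lambda^j),
\qquad \beta_1=\tfrac{359}{367}.
\]
Rounding $\lambda^k$ up and $\beta_k$ down at each step, we obtain
\[
\begin{array}{c|ccccccc}
k&1&2&3&5&10&20&40\\ \hline
\lambda^k\leq&.75477&.56968&.42998&.24496&.06001&.00361&.00002\\
\beta_k\geq  &.97820&.96222&.95062&.93650&.92770&.93916&.97026
\end{array}
\]
Now \eqref{eq:alpha} gives
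\[
\frac{\alpha(C_7^{200})}{367^{40}}
\geq\beta_{40}+\tfrac4{45}(1-\lambda^{40})
\geq0.97026+0.08888>1.059.
\]
Finally, squaring $367^5>6.6577\cdot10^{12}$ three times gives
$367^{40}>3.859\cdot10^{102}$, so
\[
1.059\cdot367^{40}>4.086\cdot10^{102}>M_{40}.
\]
Passing to a subset yields an independent set of size exactly
$M_{40}$, and with it the bound on $\Theta(C_7)$.
\end{proof}

\begin{remark}[The published values]
Evaluated exactly, $b_{40}+t_{40}$ is the size obtained
in~\cite{bpz}.  Moving one word of the base pentagon from $O$ to $A_1$
changes its parameters to $(359,8,46,321)$.  Then
\eqref{eq:parameters} is Gao's numerical recursion, with code size
$b+t$ and auxiliary size $o+w$, and the six products end at $M_{40}$
itself.
\end{remark}

\section{Verification}\label{sec:verification}

Here is the Polak--Schrijver code $I_0$, sorted by its first two
digits.  For example, the entry \texttt{063} in the group \texttt{00}
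is the word $00063$.

{\footnotesize
\begin{verbatim}
00: 063 155 250 334 342 436 521 601       34: 035 043 130 222 314 416 501
01: 005 100 262 354 456 541 613           35: 055 150 234 242 336 421 513 663
02: 020 112 204 306 461 533 553 625       36: 000 162 254 356 433 441 525 605
03: 032 040 124 226 311 403 565 645       40: 040 045 132 224 326 411 503 653
04: 026 052 111 203 365 460 552 624 660   41: 060 152 244 246 331 423 515 665
05: 031 046 123 225 310 402 564 644       42: 002 164 266 351 435 443 530 610
06: 051 143 230 322 414 516 666           43: 014 116 201 363 455 514 550 622
10: 021 113 205 300 462 534 554 636       44: 001 163 255 350 434 442 536 616
11: 033 041 125 220 312 404 506 656       45: 013 105 200 362 454 556 621 641
12: 053 145 232 240 324 426 511 661       46: 025 120 212 304 406 561 633
13: 065 160 252 344 431 446 603           50: 003 165 260 352 444 531 611
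14: 144 231 246 323 415 510               51: 015 110 202 364 456 551 623
15: 064 166 251 343 430 435 522 602       52: 030 122 214 400 563 635 643
16: 016 101 263 355 450 542 614           53: 050 134 142 320 412 655
20: 054 156 233 241 325 420 512 662       54: 036 121 213 305 400 562 634
21: 006 161 253 345 432 440 604           55: 056 133 141 225 320 412 504 654
22: 011 103 265 360 452 524 544 626       56: 061 153 245 332 340 424 526 606
23: 023 115 210 302 464 566 631           60: 030 122 214 316 401 563 643 645
24: 010 102 264 366 451 543 615 651       61: 050 134 142 236 321 413 505
25: 022 114 216 301 463 555 630           62: 062 154 256 333 341 425 520 600
26: 034 042 136 221 313 405 500 650       63: 004 106 261 353 445 540 612
30: 012 104 206 361 453 545 620           64: 154 332 340 424 526 532
31: 024 126 211 303 465 560 632           65: 003 105 260 352 444 546 611
32: 044 046 131 223 315 410 502 652       66: 025 110 202 364 466 551 623
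33: 066 151 235 243 330 422 664
\end{verbatim}
}

The words confusable with a given word lie in just nine groups.  For
$41536$, these are the groups $\{3,4,5\}\times\{0,1,2\}$, and we look
in them for entries in $\{4,5,6\}\times\{2,3,4\}\times\{5,6,0\}$.  We
find $30545$, $30620$, $42435$, $42530$, and $52635$, which is the
first row of the table in Section~\ref{sec:base}.  Fact $(*)$ takes
eight such look-ups.  The last column of the table takes sixteen,
after the two replacements that turn $I_0$ into $I$.

As a cross-check, omitting the second replacement adds $64532$ to the
last row and changes nothing else.  The two halves then contain $26$
and $20$ words, the counts reported in~\cite[Section~3.1]{itty}.

\section*{Statement on the use of large language models}

This note was written by a large language model.  Its look-ups and
arithmetic were carried out directly, without running a program.

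\begin{thebibliography}{9}

\bibitem{bpz}
P.~Buys, S.~Polak, and J.~Zuiddam,
\emph{Lean-verified lower bounds for the Shannon capacity of odd
cycles}, arXiv:2607.29681, 2026, and the accompanying repository
\url{https://github.com/spectra-research/shannon-capacity-lean}.

\bibitem{gao}
Y.~Gao,
\emph{A recursive construction improving the lower bound on the
Shannon capacity of $C_7$}, arXiv:2607.27869, 2026.

\bibitem{itty}
N.~Itty, C.~D. Rosin, C.~Carstensen, and D.~Reichman,
\emph{Improved lower bounds for the Shannon capacity of odd cycles},
arXiv:2607.21517, 2026.

\bibitem{ps}
S.~C. Polak and A.~Schrijver,
\emph{New lower bound on the Shannon capacity of $C_7$ from circular
graphs}, Inform. Process. Lett. \textbf{143} (2019), 37--40.

\bibitem{pul}
R.~Pulikkoonattu,
\emph{Two matching queries for the Shannon capacity of the seven-cycle
graph $C_7$}, arXiv:2612.33533, 2026.

\bibitem{shannon}
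C.~E. Shannon,
\emph{The zero error capacity of a noisy channel},
IRE Trans. Inform. Theory \textbf{2} (1956), 8--19.

\bibitem{tandon}
R.~Tandon,
\emph{Strengthening recursive constructions for zero-error Shannon
capacity}, arXiv:2608.30273, 2026.

\end{thebibliography}

\end{document}
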